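\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Normal Derivatives from Noisy Manifold Data:\\ the Limits of Regularization by Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a target function's derivative normal to an $n$-dimensional data manifold, from data displaced off the manifold by Gaussian noise of size $\sigma$. Liu, He and Tsai showed that curvature biases the normal slope of local linear regression and that noise reduces the bias. We determine how far this regularization can be taken. For small noise and targets with bounded Hessian, we find the minimax error up to a logarithmic factor, in every dimension and codimension, as a function of the sample size, $\sigma$, the curvature bound and the label noise. With exact labels and a flat manifold, fewer than $\sigma^{-2}$ samples suffice for every $n$. On an unknown manifold of bounded curvature, local linear regression needs at least order $\sigma^{-n/2}$ samples. A regression on close pairs lowers the exponent $n/2$ to $n/3$ for $n\le4$ and to $n(n+4)/(4n+8)$ for $n\ge4$. We prove that no estimator can lower it further.
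\end{abstract}

\section{Introduction}

Under the manifold hypothesis, data lie close to a low-dimensional submanifold of $\R^d$. The predictions of a model just outside such a data set are governed by its slope in the normal directions, which are the directions that the data explore least.

Liu, He and Tsai \cite{LHT} computed this slope for local linear regression. For data on the parabola $y=\kappa x^2$, $|x|\le L$, perturbed in $y$ by Gaussian noise of variance $\sigma^2$, the least square fit of a target $g$ has, to leading order, the normal slope
\begin{equation}\label{eq:LHT}
w_y\sim\frac{\partial g}{\partial y}(0)+\frac12\,\frac{\kappa L^4}{\kappa^2L^4+\frac{45}{4}\sigma^2}\,\frac{\partial^2g}{\partial x^2}(0).
\end{equation}
Curvature creates a bias, and noise suppresses it. With unlimited data any $\sigma>0$ is enough, because one can let $L\to0$. With $N$ samples the window cannot shrink indefinitely. The finite-sample estimate quoted in \cite{LHT}, an error of order $1/(\sigma\sqrt N)$ due to He, Tsai and Ward \cite{HTW}, concerns flat manifolds only. This leaves three questions about an $n$-dimensional manifold:
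\begin{enumerate}
\item How many samples does local linear regression need before the noise overcomes the curvature?
\item Can another estimator manage with fewer?
\item What is the limit for all estimators, and does curvature change it?
\end{enumerate}

We answer them uniformly over manifolds and targets with bounded second derivatives. Local linear regression needs at least order $\sigma^{-n/2}$ samples (Proposition~\ref{prop:llr}). The best estimator needs $\sigma^{-\gamma^*+o(1)}$ samples, with $\gamma^*$ as in Table~\ref{tab}. These exponents follow from Theorem~\ref{thm:main}, which gives the minimax error up to a factor $\log^5N$.

\begin{table}[h]
\centering
\caption{The critical exponent $\gamma^*$. It does not depend on the codimension.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
& flat manifold & unknown curved manifold\\
& ($\kappa=0$) & ($\kappa=1$)\\
\midrule
exact labels ($\nu=0$) & $\min\Big\{\dfrac n3,\dfrac{2n}{n+4}\Big\}$ & $\min\Big\{\dfrac n3,\dfrac{n(n+4)}{4(n+2)}\Big\}$\\[3mm]
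noisy labels ($\nu=1$) & $2$ & $\max\Big\{2,\dfrac{n(n+6)}{4(n+1)}\Big\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Other related work}

\paragraph{Regression on manifolds.}
Bickel and Li \cite{BL}, Aswani, Bickel and Tomlin \cite{ABT}, and Cheng and Wu \cite{CW} estimate the values or the tangential derivatives of a function on a manifold. Here, as in \cite{HTW,LHT}, labels are evaluated at the perturbed points, so the normal derivative is identifiable as well.

\paragraph{Heterogeneous treatment effects.}
One can view the normal coordinate as a continuous treatment, the manifold as its conditional mean, and the second term of \eqref{eq:LHT} as confounding. The closest minimax result is then that of Kennedy, Balakrishnan, Robins and Wasserman \cite{KBRW}, for a binary treatment whose variance is bounded below. When both noise levels equal one, our expression \eqref{eq:rate} reduces formally to their rate for a Lipschitz effect and twice differentiable nuisance functions. We take from \cite{RTLV,KBRW} the idea of hiding an effect behind correlated perturbations of two nuisance functions. Gao and Han \cite{GH} track the dependence on the label noise for a binary treatment. In our problem the treatment variance vanishes, and the uncertainty of the manifold between sample points can exceed the noise. The multiscale prior of Section~\ref{sec:lower} captures this effect, which changes the exponents.

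\paragraph{Close pairs of samples.}
Differences over close pairs are used for variance estimation under random design in \cite{RLTV,SGWH}. Dobriban, Mukherjee, Robins and Wang \cite{DMRW} correct each difference using other points in the same cell, and our contrast \eqref{eq:contrast} is of this two-scale type. Aronow and Lopatto \cite{AL} identify the minimax exponent for variance estimation under a rough design density, and Park and Jung \cite{PJ} study slope corrections for covariances. We combine the contrast with a signed kernel, using the fact that a correlation of two functions is smoother than either of them, as in \cite{GN}. To our knowledge, neither the small-noise rate \eqref{eq:rate} nor its lower bound has appeared before.

\section{Normal derivatives from noisy manifold data}

Let $d=n+k$ with $n,k\ge1$, and write points of $\R^d$ as $(x,y)\in\R^n\times\R^k$. We use the local frame, the uniform sampling and the noise model of \cite{LHT}, and we also allow noise in the labels.

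\begin{assumptions}
The parameters $\sigma\in(0,1]$ and $\kappa,\nu\in[0,1]$ are known and may depend on $N$. The functions $h$ and $g$ are unknown.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} The manifold is the graph of $h\in C^2([-1,1]^n;\R^k)$, where $h(0)=0$, $\nabla h(0)=0$, and $|\partial_v^2h|\le\kappa|v|^2$ for all $v\in\R^n$.
\item\label{A2} The target $g\in C^2(\R^d)$ satisfies $|\nabla g(0)|\le1$ and $\|\nabla^2g\|\le1$.
\item\label{A3} We observe $(x_i,y_i,z_i)$ for $1\le i\le N$, where
\[
y_i=h(x_i)+\sigma\eta_i,\qquad z_i=g(x_i,y_i)+\nu\xi_i .
\]
The $x_i$ are uniform on $[-1,1]^n$, the $\eta_i\in\R^k$ and $\xi_i\in\R$ are standard Gaussian, and all are independent.
\end{enumerate}
\end{assumptions}

The quantity to be estimated is $\theta=\nabla_yg(0)\in\R^k$. Its minimax error is
\[
R_N=\inf\Big\{t:\ \text{some estimator $\hat\theta$ satisfies }\sup_{h,g}\PP\big(|\hat\theta-\theta|>t\big)\le\tfrac14\Big\}.
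\]
Throughout,
\[
\Delta=N^{-1/n},\qquad \ell=\log N,
\]
so $\Delta$ is the typical spacing of the $x_i$. The positive constants $c,C$ depend only on $n$ and $k$, and $N$ is larger than a constant depending only on $n$ and $k$.

\subsection{Local linear regression on a paraboloid}

Formula \eqref{eq:LHT} asks for $\sigma\gg L^2$ when $\kappa$ is of order one, and a window containing data has $L\gtrsim\Delta$. The following model problem makes this obstruction precise.

\begin{proposition}[Failure for every window size]\label{prop:llr}
Let $k=1$, $\nu=0$ and $h(x)=g(x,y)=|x|^2/2$, so that $\theta=0$. Fit an affine function of $(x,y)$ by least squares to the samples with $x_i\in[-L,L]^n$, where $L=L_N\le1$ is any sequence. If $\sigma/\Delta^2\to0$, then for every $t>0$ the probability that the fit is unique and its normal slope satisfies $|w_y-1|>t$ tends to zero.
\end{proposition}

\begin{proof}
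If $L^2\le\Delta\sqrt\sigma$, the expected number of samples in the window is $(L/\Delta)^n=o(1)$. We may therefore assume $L^2>\Delta\sqrt\sigma$, which gives $\sigma/L^2\to0$.

Condition on the number $m$ of samples in the window. Uniqueness requires $m\ge n+2$. Let $\Pi$ be the orthogonal projection of $\R^m$ onto the complement of the affine functions of $x$. Since $y=z+\sigma\eta$,
\[
w_y=\frac{\langle\Pi z,\Pi y\rangle}{|\Pi y|^2},\qquad |w_y-1|\le\frac{\sigma|\eta|}{|\Pi z|-\sigma|\eta|}
\]
whenever the last denominator is positive. The law of $L^2|\eta|/|\Pi z|$ depends only on $m$ and $n$. This variable is finite almost surely, since $n+2$ random points do not lie on a sphere. It converges in probability to a finite constant as $m\to\infty$, by the law of large numbers. These laws are therefore tight, and $\sigma|\eta|/|\Pi z|\to0$ in probability.
\end{proof}

\subsection{Submanifolds of any dimension and codimension}

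A better estimator uses two lengths: a window size $L$, and a distance $r$ within which two samples count as a close pair. The window contains about $(Lr/\Delta^2)^n$ such pairs. Call $(L,r)$ \emph{admissible} if $0<r\le\Delta$ and $Lr\ge\Delta^2$, and put
\begin{equation}\label{eq:rate}
\begin{gathered}
V(L,r)=\frac{(\sigma+\kappa r\Delta)(\nu+r\Delta)}{\sigma^2}\Big(\frac{\Delta^2}{Lr}\Big)^{n/2},\\
\cE=\inf_{(L,r)\text{ admissible}}\max\Big\{L,\ \frac{\kappa r^4}{\sigma^2},\ V(L,r)\Big\}.
\end{gathered}
\end{equation}
The first entry of the maximum is the variation of $\nabla_yg$ over the window. The second is the curvature bias of \eqref{eq:LHT}, with $r$ in place of $L$. The third is the sampling error.

\begin{theorem}[Minimax error of the normal derivative]\label{thm:main}
Under \ref{A1}--\ref{A3} we have $R_N\le C\max\{\cE,\sigma\}$. If $\sigma\le\cE$, then
\[
\min\Big\{c,\ \frac{\cE}{2\log^5N}\Big\}\ \le\ R_N\ \le\ C\,\cE .
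\]
\end{theorem}

The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. The condition $\sigma\le\cE$ says that the data cloud is thinner than the best window. It holds whenever $\sigma\le\Delta$, because $\cE\ge\Delta$. Evaluating $\cE$ is a linear program, which we solve in Appendix~\ref{app} to obtain two corollaries.

\begin{corollary}[Number of samples needed]\label{cor:threshold}
Let $\kappa,\nu\in\{0,1\}$ and $\sigma=N^{-1/\gamma}$ with $\gamma>0$ fixed, and let $\gamma^*$ be as in Table~\ref{tab}. If $\gamma>\gamma^*$, then $R_N$ tends to zero polynomially in $N$. If $\gamma<\gamma^*$, then $R_N\ge c$ for all large $N$.
\end{corollary}

\begin{corollary}[Rates for exact labels]\label{cor:rates}
Let $\nu=0$, $\kappa\in\{0,1\}$ and $\sigma=\Delta^\alpha$ with $1\le\alpha\le n/\gamma^*$. Then $c\Delta^{e}/\log^5N\le R_N\le C\Delta^{e}$, where
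\[
e=\begin{cases}(3-\alpha)/2,& n\le2,\\ e_1,& n\ge3,\ \kappa=0,\\ \min\{e_1,e_2,e_3\},& n\ge3,\ \kappa=1,\end{cases}
\]
and
\begin{gather*}
e_1=\frac{n+4-2\alpha}{n+2},\qquad e_2=\frac{8n+8-(2n+4)\alpha}{5n+6},\\
e_3=\frac{9-3\alpha}{5}\quad(n=3),\qquad e_3=\frac{8n+16-(2n+8)\alpha}{5n+4}\quad(n\ge4).
\end{gather*}
\end{corollary}

We draw two conclusions.
\begin{enumerate}
\item \textbf{Local linear regression is suboptimal in every dimension.} With exact labels it requires $\sigma\gtrsim\Delta^2$. The true threshold is $\Delta^3$ for $n\le4$ and $\Delta^{4(n+2)/(n+4)}$ for $n\ge4$.
\item \textbf{The effect of curvature cannot be removed.} Curvature raises the critical exponent exactly when $n\ge3$ for exact labels, and exactly when $n\ge5$ for noisy labels. The exponent is at most $2$ in the flat case and grows like $n/4$ in the curved case.
\end{enumerate}

\section{Regression on close pairs}\label{sec:upper}

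\subsection{The estimator}

Fix disjoint closed balls $U_0,\dots,U_n,U_*$ in $(0,1)^n$ such that points chosen one from each of $U_0,\dots,U_n$ are always affinely independent. Fix a smooth function $\omega\ge0$, not identically zero, and $c_1\in(0,1)$ such that the $c_1$-neighborhood of the support of $\omega$ lies in $U_*$. The kernel
\[
K(v)=2^{n+2}\,\mathbf 1\{|v|\le c_1/2\}-\mathbf 1\{|v|\le c_1\}
\]
has positive integral, and its integral against every quadratic form is zero.

Let $(L,r)$ be admissible, let $\Lambda\ge1$ satisfy $2\Lambda L\le1$, and put $m=\lceil\Lambda L/\Delta\rceil$. Consider the $m^n$ cells $Q=q+\Delta[0,1]^n$ with $q\in\Delta\{0,\dots,m-1\}^n$. They lie in $[0,2\Lambda L]^n$. Call $Q$ \emph{usable} if each ball $q+\Delta U_j$, $0\le j\le n$, contains exactly one sample point $a_j$, and $q+\Delta U_*$ contains exactly two sample points $x,x'$. We call the $a_j$ anchors, and write $\mu=(x+x')/2$ and $v=x-x'$.

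For scalar or vector values $u$ attached to these points, let $I_Qu$ be the affine function interpolating $u$ at the anchors. Define the contrast
\begin{equation}\label{eq:contrast}
D_Qu=(u-I_Qu)(x)-(u-I_Qu)(x')=u(x)-u(x')-\sum_{j=0}^n\lambda_j(v)\,u(a_j).
\end{equation}
It vanishes on affine functions of $x$. The $\lambda_j$ are linear forms that depend only on the anchors, and $|\lambda_j(v)|\le C|v|/\Delta$ by compactness. Give $Q$ the signed weight
\[
w_Q=\omega_Q(\mu)K(v/r),\qquad\omega_Q(\mu)=\omega\big((\mu-q)/\Delta\big).
\]
With sums over the usable cells, the estimator is
\[
\hat\theta=S^{-1}\sum_Qw_Q\,(D_Qy)(D_Qz),\qquad S=\sum_Qw_Q\,(D_Qy)(D_Qy)^{T},
\]
and $\hat\theta=0$ if $S$ is singular.

\subsection{The error bound}

Let $\E'$ denote expectation conditional on which ball, if any, contains each $x_i$, and on the positions of the anchors. Under this conditioning the usable cells are independent, and in each of them $x$ and $x'$ are independent and uniform on $q+\Delta U_*$. Put $p=(r/\Delta)^n$.

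\begin{lemma}[Moments in one cell]\label{lem:cell}
There is a constant $c_0>0$ such that every usable cell satisfies
\[
\E'w_Q=c_0p,\qquad \E'|w_Q|+\E'w_Q^2\le Cp,\qquad \E'\big[w_Q\lambda_j(v)^2\big]=0 .
\]
If $u_1,u_2\in C^2(Q)$ have Hessians of norm at most one, then $|D_Qu_j|\le Cr\Delta$ whenever $w_Q\neq0$, and
\[
\big|\E'[w_Q\,D_Qu_1\,D_Qu_2]\big|\le Cp\,r^4 .
\]
\end{lemma}

\begin{proof}
Since $r\le\Delta$, both points $\mu\pm v/2$ lie in $q+\Delta U_*$ whenever $\omega_Q(\mu)K(v/r)\ne0$. Hence
\begin{equation}\label{eq:int}
\E'[w_Q\Phi(\mu,v)]=\frac1{\Delta^{2n}|U_*|^2}\iint\omega_Q(\mu)K(v/r)\Phi(\mu,v)\,d\mu\,dv ,
\end{equation}
where the integral is over $\R^n\times\R^n$. This gives the first three claims.

Subtracting $I_Qu_j$, we may assume that $u_j$ vanishes at the anchors. Taylor's formula then gives $|\nabla u_j|\le C\Delta$ on $Q$. Fix $v$ with $|v|\le c_1r$ and put $f_j=\partial_vu_j$. Then
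\[
D_Qu_j=\int_{-1/2}^{1/2}f_j(\mu+tv)\,dt,\qquad |f_j|\le Cr\Delta,\qquad|\partial_vf_j|\le r^2 ,
\]
so $|D_Qu_j|\le Cr\Delta$. For the last claim we may assume, by approximation in $C^2$, that the $u_j$ are smooth. For $|s|,|t|\le1/2$ let
\[
H(s,t)=\int\omega_Q(\mu)f_1(\mu+sv)f_2(\mu+tv)\,d\mu .
\]
Clearly $|\partial_s\partial_tH|\le C\Delta^nr^4$. One integration by parts gives
\[
\partial_s^2H=-\int\partial_vf_1(\mu+sv)\;\partial_v\big[\omega_Q\,f_2(\cdot+tv)\big](\mu)\,d\mu .
\]
As $|\partial_v\omega_Q|\le Cr/\Delta$, this is also $O(\Delta^nr^4)$, and so is $\partial_t^2H$. The linear Taylor terms of $H$ integrate to zero over the square, so
\[
\int\omega_Q\,D_Qu_1\,D_Qu_2\,d\mu=\iint H(s,t)\,ds\,dt=H(0,0)+O(\Delta^nr^4).
\]
Finally, $H(0,0)$ is a quadratic form in $v$ and contributes nothing to \eqref{eq:int}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
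Fix an admissible pair and let
\[
\eps=\max\{\sigma,\ L,\ \kappa r^4/\sigma^2,\ V(L,r)\}.
\]
We show that $R_N\le\Lambda^2\eps$ for a sufficiently large constant $\Lambda\ge2$. The constants $c,C$ below do not depend on $\Lambda$. If $2\Lambda\eps>1$ the estimator $0$ suffices, so assume $2\Lambda\eps\le1$.

\emph{Usable cells.} Each ball $q+\Delta U$ has probability $|U|/(2^nN)$. The counts in the balls of one cell, or of two cells, therefore converge to independent Poisson variables. Thus a cell is usable with probability $\pi_0+o(1)$ for a constant $\pi_0>0$, and two cells are both usable with probability $\pi_0^2+o(1)$. By Chebyshev's inequality and $m\ge\Lambda$, the number $M$ of usable cells is at least $\pi_0m^n/2$ with probability at least $1-C/\Lambda-o(1)$. On this event
\[
P:=Mp\ge c\Lambda^n(Lr/\Delta^2)^n\ge c\Lambda .
\]
Since $(\sigma+\kappa r\Delta)^2\le\sigma^2+2(\sigma+\kappa r\Delta)(\nu+r\Delta)$ and $V(L,r)\le\eps\le1$, we obtain
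\begin{equation}\label{eq:P}
\frac{(\sigma+\kappa r\Delta)(\nu+r\Delta)}{\sigma^2\sqrt P}\le\frac{C\eps}{\sqrt\Lambda},\qquad
\frac{(\sigma+\kappa r\Delta)^2}{\sigma^2\sqrt P}\le\frac C{\sqrt\Lambda}.
\end{equation}

\emph{The matrix $S$.} We have $D_Qy=D_Qh+\sigma D_Q\eta$. Given the $x_i$, the vector $D_Q\eta$ is centered with covariance $(2+\sum_j\lambda_j(v)^2)I$. Lemma~\ref{lem:cell}, the independence of the cells and \eqref{eq:P} give
\begin{align*}
\|\E'S-2c_0\sigma^2PI\|&\le CP\kappa^2r^4\le C\sigma^2P/\Lambda,\\
\E'\|S-\E'S\|^2&\le CP(\sigma+\kappa r\Delta)^4\le C(\sigma^2P)^2/\Lambda .
\end{align*}
Hence $S\succeq c_0\sigma^2PI$ with conditional probability at least $1-C/\Lambda$.

\emph{The residual.} Let $\tilde g$ be $g$ minus its first-order Taylor polynomial at $0$, so that $|\nabla\tilde g(x,y)|\le|(x,y)|$. Put
\[
u(x)=\E\,\tilde g(x,h(x)+\sigma\eta),\qquad\zeta_i=\tilde g(x_i,y_i)-u(x_i).
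\]
The chain rule gives $\|\nabla^2u\|\le C$. For $x$ in a cell,
\[
|\tilde g(x,h(x)+\sigma\eta)-\tilde g(x,h(x))|\le\sigma|\eta|\,(C\Lambda L+\sigma|\eta|).
\]
So, given $x_i$ in a cell, $\zeta_i$ is centered and has $L^4$ norm at most $C\Lambda\sigma\eps$. Because $D_Q$ vanishes on affine functions of $x$, an invertible $S$ gives
\[
\hat\theta-\theta=S^{-1}T,\qquad T=\sum_Qw_Q\,(D_Qh+\sigma D_Q\eta)(D_Qu+D_Q\zeta+\nu D_Q\xi).
\]
Only the products $D_Qh\,D_Qu$ and $\sigma D_Q\eta\,D_Q\zeta$ contribute to the mean. By Lemma~\ref{lem:cell} and \eqref{eq:P},
\begin{align*}
|\E'T|&\le CP(\kappa r^4+\Lambda\sigma^2\eps)\le C\Lambda\eps\,\sigma^2P,\\
\E'|T-\E'T|^2&\le CP(\sigma+\kappa r\Delta)^2(r\Delta+\Lambda\sigma\eps+\nu)^2\le C(\Lambda\eps\,\sigma^2P)^2 .
\end{align*}
Thus $|T|\le c_0\Lambda^2\eps\,\sigma^2P$ with conditional probability at least $1-C/\Lambda$. Altogether $|\hat\theta-\theta|\le\Lambda^2\eps$ with probability at least $1-C/\Lambda-o(1)$, which exceeds $3/4$ for large $\Lambda$ and $N$.
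\end{proof}

If $h$ is known, one can replace $y_i$ by $y_i-h(x_i)$. This removes $D_Qh$ and adds $\theta\cdot h$ to $u$, so the upper bound for $\kappa=0$ applies. Curvature is therefore costly only because the manifold is unknown.

\section{Curvature can hide the noise}\label{sec:lower}

A normal derivative $\pm\tau$ reveals itself through a covariance $\pm\tau\sigma^2$ between $y_i$ and $z_i$. We cancel this covariance with a fine ripple shared by the manifold and the target. The sign then survives only in the covariances between close samples. To obscure those, we add to the manifold and to the target independent random fields containing all relevant scales.

\subsection{A multiscale random field}

Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $\{|x|\le1/4\}$ and is supported in $\{|x|<1/2\}$. For $t\le1$ let $\mathcal Z_t=\frac{t}{2\sqrt n}\mathbb Z^n\cap[-2,2]^n$. Every point of $[-1,1]^n$ is within $t/4$ of $\mathcal Z_t$. Define
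\begin{equation}\label{eq:F}
F(x)=\ell^{-2}\sum_t\sum_{q\in\mathcal Z_t}t^2\,\chi\Big(\frac{x-q}t\Big)\Big(X_{t,q}+Y_{t,q}\cdot\frac{x-q}t\Big),
\end{equation}
where $t$ runs over the numbers $2^{-j}\Delta$ in $[\Delta^3/2,\Delta]$, and the $X_{t,q}\in\R$ and $Y_{t,q}\in\R^n$ are independent standard Gaussians.

Let $\rho_i\le\rho_i'$ be the distances from $x_i$ to its nearest and second nearest sample points, each replaced by $\Delta$ if it exceeds $\Delta$. Put
\[
s_i=\rho_i\rho_i'/\Delta\le\rho_i .
\]
The next lemma says that on the sample, $F$ contains independent noise of size about $s_i\Delta$ at each point.

\begin{lemma}[Independent noise within a smooth field]\label{lem:field}
Given the sample points, for every $u\in\R^N$,
\[
\operatorname{Var}\Big(\sum_iu_iF(x_i)\Big)\ge\frac1{32\ell^4}\sum_{i:\,s_i\ge\Delta^3}(s_i\Delta)^2u_i^2 .
\]
\end{lemma}

\begin{proof}
The variance is the sum of the contributions of the terms $(t,q)$. If $s_i\ge\Delta^3$, then $\rho_i'\in[\Delta^3,\Delta]$, and we can assign to $i$ a term with $t\le\rho_i'<2t$ and $|x_i-q|\le t/4$. The support of this term lies within distance $3t/4$ of $x_i$. It therefore contains at most one other sample point $x_j$, and in that case $|x_i-x_j|=\rho_i$. In particular, each term is assigned to at most two indices.

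Suppose that $x_j$ exists, and put $\tilde u_j=u_j\chi((x_j-q)/t)$. The term contributes $\ell^{-4}t^4(m_0^2+|m_1|^2)$, where
\[
m_0=u_i+\tilde u_j,\qquad m_1=u_i\frac{x_i-q}t+\tilde u_j\frac{x_j-q}t .
\]
Since $m_1-m_0(x_j-q)/t=u_i(x_i-x_j)/t$, we have $m_0^2+|m_1|^2\ge u_i^2\rho_i^2/(4t^2)$. If there is no $x_j$, the same bound follows from $m_0=u_i$ and $\rho_i<2t$. The contribution is thus at least
\[
\ell^{-4}t^2\rho_i^2u_i^2/4\ge\ell^{-4}(s_i\Delta)^2u_i^2/16 .
\]
Summing over $i$ and dividing by two proves the lemma.
\end{proof}

\begin{lemma}[Small values of $s_i$ are rare]\label{lem:count}
For $\Delta^3\le r\le\Delta$ we have $\PP(s_i\le r\mid x_i)\le C\ell\,(r/\Delta)^n$.
\end{lemma}

\begin{proof}
We may assume $r<\Delta$. Put $\lambda=(r/\Delta)^n\ge N^{-2}$. Given $x_i$, the variables $b_j=(|x_j-x_i|/\Delta)^n$, $j\ne i$, are independent and have densities at most $1/N$. If $s_i\le r$, then either some $b_j\le\lambda$, or two of the $b_j$ lie in $[0,1]$ and have product at most $\lambda$. A union bound gives probability at most $\lambda+\lambda(1+\log(1/\lambda))$.
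\end{proof}

We also need a standard Gaussian calculation.

\begin{lemma}[Changing the sign of a cross-covariance]\label{lem:gauss}
Consider two centered Gaussian laws for $(y,z)\in\R^N\times\R^N$, with the same marginal covariances $\Sigma_y,\Sigma_z$ and with cross-covariances $\Gamma$ and $-\Gamma$. Suppose $\Sigma_y\succeq\operatorname{diag}(p_i)$ and $\Sigma_z\succeq\operatorname{diag}(p_j')$, where $p_i,p_j'\ge0$ and $p_ip_j'>0$ whenever $\Gamma_{ij}\ne0$. Then their total variation distance is at most $\sqrt{2\Theta}$, where
\[
\Theta=\sum_{i,j:\,\Gamma_{ij}\ne0}\frac{\Gamma_{ij}^2}{p_ip_j'} .
\]
\end{lemma}

\begin{proof}
We may assume $\Theta\le1/2$. Whiten $y$ and $z$ on their supports by matrices $O$ and $O'$, so that $O\Sigma_yO^T$ and $O'\Sigma_zO'^T$ are identity matrices. Then $O\operatorname{diag}(p_i)^{1/2}$ and $O'\operatorname{diag}(p_j')^{1/2}$ are contractions. Hence the singular values $\varrho_m$ of $O\Gamma O'^T$ satisfy $\sum_m\varrho_m^2\le\Theta$. In the singular bases, the two laws differ only in independent pairs with correlations $\pm\varrho_m$. Their Kullback--Leibler divergence is $\sum_m2\varrho_m^2/(1-\varrho_m^2)\le4\Theta$, and Pinsker's inequality applies.
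\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

We may take $k=1$. For larger $k$, let the other components of $h$ vanish and let $g$ ignore the other normal coordinates, which then carry no information. Let $c_2$ be a small constant, and set
\[
\eps=\min\{\cE/2,\ c_2\ell^5\},\qquad\tau=\eps/\ell^5,\qquad L=\min\{\eps/\ell^2,\ 1\}.
\]
We construct two priors on pairs $(h,g)$ satisfying \ref{A1}--\ref{A2}, one with $\theta=\tau$ and one with $\theta=-\tau$, whose data laws are at total variation distance less than $1/2$. This proves $R_N\ge\tau$. Indeed, otherwise some estimator would be positive with probability at least $3/4$ under the first prior and at most $1/4$ under the second. All $o(1)$ terms below are uniform in $\sigma,\kappa,\nu$.

Fix $\psi\in C_c^\infty(\R)$ with $\psi(t)=t$ for $|t|\le1$. The event
\[
\Omega_0=\{|x_i|\ge\Delta/20\text{ for all }i\}
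\]
has probability at least $19/20$. If $L<\Delta$, take $h=0$ and
\[
g_\pm(x,y)=\pm\tau\Delta\,\psi(y/\Delta)\,\chi(10x/\Delta).
\]
These targets have Hessians of norm at most $C\tau/\Delta\le C\ell^{-3}$, and they give the same data on $\Omega_0$. This settles the case $L<\Delta$. From now on $L\ge\Delta$.

\paragraph{Step 1: the scales.}
Put
\[
\delta=\max\{\Delta^3,(\eps\sigma^2/\kappa)^{1/4}\},\qquad r_0=\min\{\delta,\Delta\},\qquad r_*=\Delta^2/\eps,
\]
with $\delta=\infty$ if $\kappa=0$. Note that $\Delta^3<r_*\le\Delta$. If $r_*\le r\le r_0$, then $(\eps,r)$ is admissible and $\kappa r^4/\sigma^2\le\eps$. Since $\eps<\cE$, this forces $V(\eps,r)\ge\eps$. In terms of the decreasing function
\[
\phi(r)=(\sigma+\kappa r\Delta)^{-2}(\nu+r\Delta)^{-2},
\]
the conclusion reads
\begin{equation}\label{eq:key}
\eps^2\sigma^4\,\phi(r)\,(r/r_*)^n\le1\qquad\text{for }r_*\le r\le r_0 .
\end{equation}
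This range of $r$ may be empty. We also record that the admissible pair $(\Delta^{1/2},\Delta)$ gives $\cE\le4\Delta^{1/4}/\sigma^2$. The hypothesis $\sigma\le\cE$ therefore implies $\sigma\le1/\ell$.

\paragraph{Step 2: the priors.}
If $\delta\le\Delta$, define the ripple on $[-1,1]^n$ by
\[
W(x)=\frac{\sum_{q\in\mathcal Z_\delta}Z_q\,\chi((x-q)/\delta)}{\big(\sum_{q\in\mathcal Z_\delta}\chi((x-q)/\delta)^2\big)^{1/2}},
\]
where the $Z_q$ are independent standard Gaussians. The denominator is at least one. The field $W$ has variance one, and its covariance vanishes at distances of $\delta$ or more. Its amplitudes in the manifold and in the target will be
\[
a=\kappa\delta^2/\ell,\qquad b=\tau\sigma^2/a\le\delta^2/\ell^4 .
\]
If $\delta>\Delta$, put $W=0$ and $a=b=0$.

Let $F$ and $G$ be copies of \eqref{eq:F}, with $F,G,W$ independent. Put $B(x)=\chi(x/L)$ and $A=\max\{L,2\sigma\sqrt\ell\}$, and define
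\begin{align*}
h(x)&=\big(1-\chi(10x/\Delta)\big)\big(\kappa F(x)+aW(x)\big),\\
g_\pm(x,y)&=G(x)\pm B(x)\Big[\tau A\,\psi\Big(\frac{y-h(x)}A\Big)-bW(x)\Big].
\end{align*}
As $B$ is supported inside the cube, $g_\pm$ is smooth on $\R^d$. The function $h$ vanishes near $0$, and $\partial_yg_\pm(0)=\pm\tau$.

There are at most $CN^3$ Gaussian coefficients, so with probability $1-o(1)$ all are bounded by $3\sqrt\ell$. There are at most $C\ell$ scales, and at each scale the supports have bounded overlap. On this event, for $j=0,1,2$,
\[
|\nabla^jF|+|\nabla^jG|+|b\nabla^jW|\le C\ell^{-1/2}\Delta^{2-j},\qquad|a\nabla^jW|\le C\kappa\ell^{-1/2}\Delta^{2-j}.
\]
It follows that $\|\nabla^2h\|\le C\kappa\ell^{-1/2}$ and $|\nabla g_\pm(0)|\le\tau+o(1)$. Using $\Delta\le L\le\min\{A,1\}$, we also get
\[
\|\nabla^2g_\pm\|\le C\ell^{-1/2}+C\tau A/L^2 .
\]
If $L<1$, then $\eps=\cE/2\ge\sigma/2$, so $\tau A/L^2\le4\ell^{-1/2}$. If $L=1$, then $A=1$ because $\sigma\le1/\ell$, so $\tau A/L^2\le c_2$. Hence \ref{A1}--\ref{A2} hold when $c_2$ is small. When some coefficient exceeds $3\sqrt\ell$ in absolute value, we use $h=0$ and $g_\pm=\pm\tau y$ instead. This defines the two priors.

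\paragraph{Step 3: reduction to Gaussian data.}
Suppose that the coefficient bound holds, that $\Omega_0$ occurs, and that $\max_i|\eta_i|\le2\sqrt\ell$. This has probability at least $19/20-o(1)$, and the data are then
\begin{equation}\label{eq:ideal}
\begin{aligned}
y_i&=\kappa F(x_i)+aW(x_i)+\sigma\eta_i,\\
z_i&=G(x_i)+\nu\xi_i\pm B(x_i)\big(\tau\sigma\eta_i-bW(x_i)\big).
\end{aligned}
\end{equation}
Let $\PP_\pm$ be the laws of $(x_i,y_i,z_i)_{i\le N}$ defined by \eqref{eq:ideal} with no restriction on the random variables. The distance between the two actual data laws is at most $1/10+o(1)+\operatorname{TV}(\PP_+,\PP_-)$. It remains to show that the last term tends to zero.

Given the $x_i$, the laws $\PP_\pm$ are centered Gaussian with equal marginal covariances. Since $ab=\tau\sigma^2$ when $W\neq0$, their cross-covariances are $\pm\Gamma$, where
\[
\Gamma_{ij}=\tau\sigma^2B(x_j)\big(\mathbf 1\{i=j\}-\operatorname{Cov}(W(x_i),W(x_j))\big),\qquad|\Gamma_{ij}|\le\tau\sigma^2 .
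\]
Let $J=\{i:|x_i|\le2L\}$. We claim that
\begin{equation}\label{eq:support}
\Gamma_{ij}\ne0\quad\Longrightarrow\quad i,j\in J,\quad|x_i-x_j|\le\Delta,\quad s_i,s_j\le r_0 .
\end{equation}
If $\delta>\Delta$, then $\Gamma$ is diagonal and $s_i\le\Delta=r_0$. If $\delta\le\Delta$, the diagonal of $\Gamma$ vanishes. A nonzero entry then requires two distinct points within distance $\delta=r_0$, so $\rho_i,\rho_j\le r_0$. In both cases $|x_j|\le L/2$ and $\Delta\le L$ give $i,j\in J$.

\paragraph{Step 4: the distance between the Gaussian laws.}
Lemma~\ref{lem:count} and $L\le\eps/\ell^2$ give, for $\Delta^3\le r\le\Delta$,
\begin{equation}\label{eq:number}
\E\,\#\{i\in J:s_i\le r\}\le C\ell\,(Lr/\Delta^2)^n\le C\ell^{-1}(r/r_*)^n .
\end{equation}
Let $\Omega_1$ be the event that $s_i>r_*$ for all $i\in J$, and that every sample point has at most $\ell$ others within distance $\Delta$. The first condition fails with probability at most $C/\ell$, by \eqref{eq:number}. The second fails with probability at most $N/\lceil\ell\rceil!=o(1)$, because each neighbor count is conditionally binomial with mean at most one.

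On $\Omega_1$, Lemma~\ref{lem:field} applied to $F$ and $G$ allows us to use Lemma~\ref{lem:gauss} with
\[
p_i=\frac{(\sigma+\kappa s_i\Delta)^2}{64\ell^4},\qquad p_i'=\frac{(\nu+s_i\Delta)^2}{64\ell^4}\qquad(i\in J),
\]
and $p_i=p_i'=0$ for $i\notin J$. For $i,j\in J$,
\[
\frac1{p_ip_j'}\le C\ell^8\phi(\min\{s_i,s_j\})\le C\ell^8\big(\phi(s_i)+\phi(s_j)\big).
\]
By \eqref{eq:support}, each row and column of $\Gamma$ has at most $\ell+1$ nonzero entries. Therefore, on $\Omega_1$,
\[
\Theta\le C\ell^9\tau^2\sigma^4\sum_{i\in J:\ r_*<s_i\le r_0}\phi(s_i).
\]
Split this sum into the ranges $r/2<s_i\le r$, where $r=2^{-j}r_0\ge r_*$ and $j\ge0$. There are at most $C\ell$ ranges, and $\phi(s_i)\le16\phi(r)$ in each. By \eqref{eq:number} and \eqref{eq:key}, each range has expected sum at most
\[
C\ell^{-1}\phi(r)(r/r_*)^n\le C\ell^{-1}\eps^{-2}\sigma^{-4}.
\]
Hence $\E[\Theta\mathbf 1_{\Omega_1}]\le C\ell^9\tau^2/\eps^2=C/\ell$. The $x_i$ have the same law under $\PP_+$ and $\PP_-$, so
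\[
\operatorname{TV}(\PP_+,\PP_-)\le\PP(\Omega_1^c)+\sqrt{2\,\E[\Theta\mathbf 1_{\Omega_1}]}=o(1).
\]
This proves $R_N\ge\tau=\min\{c_2,\cE/(2\ell^5)\}$. \qed

\section{Conclusions and future work}

Noise makes the normal derivative learnable at much smaller noise levels than local linear regression can use. In high intrinsic dimension, regression on close pairs needs roughly the square root of the $\sigma^{-n/2}$ samples that local linear regression requires at the least. No further polynomial gain is possible, because an unknown manifold of bounded curvature can cancel the covariance through which the noise reveals the derivative.

Several questions remain. Our bounds differ by a factor $\log^5N$, and the choice of $(L,r)$ uses the values of $\sigma$, $\kappa$ and $\nu$. The manifolds and targets in the lower bound are smooth, but only their second derivatives are uniformly bounded, so bounds on higher derivatives should lead to different exponents. Finally, the cancellation in Lemma~\ref{lem:cell} uses uniform sampling. The lower bound remains valid for any class of sampling densities containing the uniform one, but it need not be attained when the density is unknown and rough.

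\begin{thebibliography}{99}
\bibitem{AL} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem{ABT} A. Aswani, P. Bickel and C. Tomlin. Regression on manifolds: estimation of the exterior derivative. \emph{Ann. Statist.} 39, 2011.
\bibitem{BL} P. J. Bickel and B. Li. Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes Monogr. Ser.} 54, 2007.
\bibitem{CW} M.-Y. Cheng and H.-T. Wu. Local linear regression on manifolds and its geometric interpretation. \emph{J. Amer. Statist. Assoc.} 108, 2013.
\bibitem{DMRW} E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
\bibitem{GH} Z. Gao and Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. \emph{NeurIPS}, 2020. arXiv:2002.06471.
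\bibitem{GN} E. Gin\'e and R. Nickl. A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli} 14, 2008.
\bibitem{HTW} J. He, R. Tsai and R. Ward. Side effects of learning from low-dimensional data embedded in a Euclidean space. \emph{Res. Math. Sci.} 10, 2023.
\bibitem{KBRW} E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52, 2024. arXiv:2203.00837.
\bibitem{LHT} L. Liu, J. He and R. Tsai. Linear regression on manifold structured data: the impact of extrinsic geometry on solutions. arXiv:2307.02478, 2023.
\bibitem{PJ} Y. Park and H. Jung. Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490, 2026.
\bibitem{RLTV} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
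\bibitem{RTLV} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{SGWH} Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 2020.
\end{thebibliography}

\appendix
\section{Derivation of the exponents}\label{app}

Let $\kappa,\nu\in\{0,1\}$ and $\sigma=\Delta^\alpha$. Replacing each sum in $V$ by its larger term changes $\cE$ by at most a factor of four. Increasing $L$ preserves admissibility and decreases $V$, so we may take $L$ equal to the maximum in \eqref{eq:rate}. Write $L=\Delta^e$ and $r=\Delta^\beta$. Then $\cE\asymp\Delta^e$ for the largest $e$ such that some $\beta$ satisfies
\begin{align}
\beta&\ge1,\label{c1}\\
e+\beta&\le2,\label{c2}\\
e+2\alpha&\le4\beta&&\text{if }\kappa=1,\label{c3}\\
(n+2)e+2\alpha+(n-2)\beta&\le2n+2&&\text{if }\nu=0,\label{c4}\\
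(n+2)e+4\alpha+(n-4)\beta&\le2n+4&&\text{if }\nu=0,\ \kappa=1,\label{c5}\\
(n+2)e+2\alpha+n\beta&\le2n&&\text{if }\nu=1,\label{c6}\\
(n+2)e+4\alpha+(n-2)\beta&\le2n+2&&\text{if }\nu=1,\ \kappa=1.\label{c7}
\end{align}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Here $\alpha=n/\gamma$. Let $\alpha^*$ be the largest $\alpha$ for which $e=0$ is feasible. In each row below, the two listed constraints imply $\alpha\le\alpha^*$ when $e=0$. Substitution shows that the listed $\beta$ satisfies all constraints at $e=0$, $\alpha=\alpha^*$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\nu$&$\kappa$&$n$&$\alpha^*$&$\beta$&constraints\\
\midrule
0&0&$\le2$&$3$&$2$&\eqref{c2}, \eqref{c4}\\
0&0&$\ge2$&$(n+4)/2$&$1$&\eqref{c1}, \eqref{c4}\\
0&1&$\le4$&$3$&$2$&\eqref{c2}, \eqref{c5}\\
0&1&$\ge4$&$4(n+2)/(n+4)$&$\alpha^*/2$&\eqref{c3}, \eqref{c5}\\
1&0&any&$n/2$&$1$&\eqref{c1}, \eqref{c6}\\
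1&1&$\le4$&$n/2$&$1$&\eqref{c1}, \eqref{c6}\\
1&1&$\ge4$&$4(n+1)/(n+6)$&$\alpha^*/2$&\eqref{c3}, \eqref{c7}\\
\bottomrule
\end{tabular}
\end{center}
In every case $n/\alpha^*=\gamma^*$. If $\alpha<\alpha^*$, all constraints involving $\alpha$ become strict. A small $e>0$ is then feasible, with $\beta$ replaced by $\min\{\beta,2-e\}$, so $\max\{\cE,\sigma\}$ tends to zero polynomially. If $\alpha>\alpha^*$, then $e=0$ is infeasible. The set of feasible $e$ is a closed half-line unbounded below, so the optimal $e$ is negative and $\cE$ grows polynomially. Theorem~\ref{thm:main} gives both conclusions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We have $\sigma\le\Delta\le\cE$. Since $\alpha\le\alpha^*$, only $e\ge0$ needs to be considered.

For $n\le2$ the best choice is $\beta=2-e$. Then \eqref{c4} reads $2e+\alpha\le3$. The constraints \eqref{c1}, \eqref{c3} and \eqref{c5} read $e\le1$, $5e+2\alpha\le8$ and $3e+2\alpha\le6$, and all follow from it because $\alpha\ge1$ and $e\ge0$.

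For $n\ge3$ we eliminate $\beta$ by comparing each of its upper bounds with each of its lower bounds. The pair \eqref{c4}, \eqref{c1} gives $e\le e_1$. The pair \eqref{c2}, \eqref{c1} gives $e\le1$, which is weaker. This settles $\kappa=0$.

For $\kappa=1$, the pair \eqref{c4}, \eqref{c3} gives $e\le e_2$, and the pair \eqref{c2}, \eqref{c3} gives the weaker bound $e\le(8-2\alpha)/5$. It remains to treat \eqref{c5}.
\begin{itemize}
\item If $n=3$, it bounds $\beta$ from below. With \eqref{c4} it gives $e\le e_3$, and with \eqref{c2} it gives the weaker bound $e\le2(3-\alpha)/3$.
\item If $n\ge4$, it must hold at $\beta=\max\{1,(e+2\alpha)/4\}$. At $\beta=(e+2\alpha)/4$ it reads $e\le e_3$. The value $\beta=1$ is the larger one only if $\alpha\le2$. In that case \eqref{c5} reads $(n+2)e\le n+8-4\alpha$, which follows from $e\le e_1$.
\end{itemize}
Thus $\cE\asymp\Delta^e$ with $e$ as stated, and Theorem~\ref{thm:main} applies.
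\end{proof}

\end{document}
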